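\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{An Exact Isoperimetric Result on High-Dimensional Rotation Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q20, 60D05}
\keywords{isoperimetric inequality, concentration of measure, orthogonal group}

\begin{abstract}
A spherical cap lifts to $SO(n)$ as the set of rotations that carry a fixed point into the cap. Do these sets solve the isoperimetric problem for the bi-invariant metric? Let $\Phi$ be the standard normal distribution function. We prove that for fixed $v$ with $\Phi(-1)<v<\Phi(1)$ and all sufficiently large $n$, the sets of Haar measure $v$ with least perimeter are exactly the lifted caps. For fixed $v\in(0,1)$ outside $[\Phi(-1),\Phi(1)]$ and large $n$, lifted caps are not optimal. In particular, we obtain the exact Cheeger constant of $SO(n)$ for all large $n$.
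\end{abstract}

\maketitle

\section{Introduction}

Give $SO(n)$ its Haar probability measure $\mu$ and the bi-invariant metric in which an antisymmetric matrix $X$ has squared length $|X|^2=\frac12\tr X^TX$. Let $\Per(A)$ be the perimeter of $A\subseteq SO(n)$ divided by the volume of the group. We call $A$ a \emph{minimizer} if no set of the same measure has smaller perimeter, and we regard minimizers as defined up to null sets. For a unit vector $\mathbf y$, the map $U\mapsto U\mathbf y$ is a Riemannian submersion onto the unit sphere $\mathbb S^{n-1}$, and taking preimages preserves normalized measure and perimeter. The preimage of a spherical cap,
$$\operatorname{Cap}(\mathbf y,\mathbf z,\theta)=\{U\in SO(n):\angle(U\mathbf y,\mathbf z)\le\theta\},$$
will be called a \emph{lifted cap}. Throughout, $m=n-1$, $\Phi$ is the standard normal distribution function, and $\gamma=\Phi'\circ\Phi^{-1}$.

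On the sphere the isoperimetric problem was solved by L\'evy and Schmidt \cite{levy,schmidt}.

\begin{proposition}[Isoperimetry on the Sphere]\label{P:sphere}
The subsets of $\mathbb S^{n-1}$ of given measure and least perimeter are the caps, up to null sets.
\end{proposition}

On $SO(n)$ the usual substitute, going back to Gromov and Milman \cite{GM}, comes from the Ricci curvature, which equals $(n-2)/2$. We quote it in the form given by \cite{BL}.

\begin{proposition}[Curvature Bound]\label{P:ricci}
Every measurable $A\subseteq SO(n)$, $n\ge3$, satisfies $\Per(A)\ge\sqrt{(n-2)/2}\;\gamma(\mu(A))$.
\end{proposition}

By comparison, a lifted cap of measure $\Phi(x)$ has perimeter
\begin{equation}\label{eq:cap}
\sqrt m\,\gamma(\Phi(x))\Big(1+\frac{x^2-1+o(1)}{4m}\Big),
\end{equation}
locally uniformly in $x$. Indeed, $\sqrt m$ times the latitude of a random point of the sphere has density proportional to $\cos^{m-1}(y/\sqrt m)$. To first order in $1/m$ this density is $\Phi'(y)(1-\frac{y^4-6y^2+3}{12m})$, and its $\Phi(x)$-quantile is $x-\frac{x^3-3x}{12m}$. Thus Proposition~\ref{P:ricci} falls short of the caps by a factor $\sqrt2$.

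The main result of this paper says that in an explicit range of measures the caps are optimal, with no error term.

\begin{theorem}\label{T:main}
\textup{(i)} For every $\eta>0$ there is an $n(\eta)$ such that, if $n\ge n(\eta)$ and
\begin{equation}\label{eq:range}
\Phi(-1)+\eta\le v\le\Phi(1)-\eta,
\end{equation}
then the minimizers of measure $v$ in $SO(n)$ are exactly the lifted caps of measure $v$.

\textup{(ii)} If $v\in(0,1)$ is fixed outside $[\Phi(-1),\Phi(1)]$, then for all large $n$ the lifted caps of measure $v$ are not minimizers.
\end{theorem}

Here $\Phi(-1)=0.1586\ldots$ and $\Phi(1)=0.8413\ldots$. The proof gives no explicit value of $n(\eta)$. It does not settle the two endpoints or identify the minimizers in case (ii).

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$ and $v_\theta$ the measure of a cap of angle $\theta$. A subscript $t$ on a set denotes its open $t$-neighborhood.

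\begin{corollary}\label{C:main}
For all large $n$,
$$\min_{0<\mu(A)\le1/2}\frac{\Per(A)}{\mu(A)}=\frac{2\,\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}.$$
Moreover, let $n\ge n(\eta)$ and $t>0$, and suppose that $v_\theta$ and $v_{\theta+t}$ satisfy \eqref{eq:range}. Then $\mu(A)\ge v_\theta$ implies $\mu(A_t)\ge v_{\theta+t}$. Consequently, for Borel sets $E,E'\subseteq\mathbb S^{n-1}$, $s\ge0$ and a Haar random rotation $U$,
\begin{equation}\label{eq:inter}
\mathbb P\big(\sigma(E\cap UE')>s\big)\ge v_\theta\quad\Longrightarrow\quad\mathbb P\big(\sigma(E\cap UE'_t)>s\big)\ge v_{\theta+t}.
\end{equation}
\end{corollary}

The question was suggested by work of Barnes, \"Ozg\"ur and Wu \cite{BOW}. They showed that in high dimensions a slightly enlarged random cap typically meets an arbitrary set in at least about as much measure as the original cap would meet a cap. Their proof uses rearrangement, which rests on the reflections of the sphere. If the random cap is replaced by a randomly rotated set, as in \eqref{eq:inter}, the underlying space becomes $SO(n)$. That tool is then unavailable, and even an analogue of Proposition~\ref{P:sphere} has been missing.

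Ritor\'e and Ros \cite{RR} solved the isoperimetric problem in $SO(3)=\mathbb{RP}^3$, where lifted caps are optimal in a middle range of measures, and Viana \cite{viana} solved it in all real projective spaces. Yu \cite{yu} recently showed that cylinders over caps are optimal in products of spheres near measure $1/2$. For $SO(n)$ with large $n$, the results known to us are approximate. A coupling with Gaussian matrices gives hypercontractive estimates up to constants \cite{EKLM}, and Cacciatori, Shioya, Ursino and Yokota \cite{CSUY} proved that the rescaled groups have a Gaussian limit as metric measure spaces.

A Gaussian limit cannot by itself yield Theorem~\ref{T:main}, because it does not distinguish between the half-spaces $\{\tr M^TU\le s\}$. Lifted caps are the half-spaces with $M$ of rank one, and they win only at relative order $1/n$. Our proof therefore has three stages. We show that a minimizer is close to some half-space, then that its matrix is close to rank one, and finally that a minimizer of this kind is exactly a lifted cap. The first stage adapts the semigroup argument of Bakry and Ledoux \cite{BL}. Its leading-order conclusion is closely related to \cite{CSUY}, and the novelty lies in the other two stages. These use a hypersurface version of Matsushima's formula \cite{mats}, the second variation argument of Bavard and Pansu \cite{BP}, a barycenter penalty in the spirit of \cite{BBJ}, and test functions modeled on those of \cite{BdCE}.

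\section{Hypersurfaces in the Rotation Group}

Assume $n\ge8$. The matrices $X_{ab}=e_ae_b^T-e_be_a^T$ with $a<b$ form an orthonormal basis of the Lie algebra, and
\begin{equation}\label{eq:bracket}
[X_{ab},X_{cd}]=\delta_{bc}X_{ad}+\delta_{ad}X_{bc}-\delta_{ac}X_{bd}-\delta_{bd}X_{ac}.
\end{equation}
Put $\partial_{ab}f(U)=\frac{d}{dt}f(Ue^{tX_{ab}})|_{t=0}$, and identify $\nabla f$ with the matrix $(\partial_{ab}f)$. The letters $i,j,k,l$ stand for pairs $ab$, and sums over them run over $a<b$. A subscript $[i,j]$ is expanded linearly using \eqref{eq:bracket}. Sums over $a,b,c,d$ are unrestricted. For arrays indexed by pairs, $|\cdot|^2$ counts each pair once. The Frobenius norm and product of matrices are written $|\cdot|_F$ and $Y:Z$.

The Laplacian $\Delta=\sum_i\partial_i^2$ commutes with every $\partial_i$. For a matrix $M$ let $\ell_M(U)=M:U$ and $K_M=U^TM$. Then
$$\nabla\ell_M=K_M-K_M^T,\qquad\partial_iK_M=-X_iK_M,\qquad\Delta\ell_M=-m\ell_M.$$
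The functions $\sqrt n\,U_{ab}$ are an orthonormal basis of this eigenspace. All other nonzero eigenvalues of $-\Delta$ are at least $2n-4$.

We recall some standard facts of geometric measure theory. Suppose that $g$ is smooth and that $A$ minimizes $\Per(A)+\int_Ag\,d\mu$ among sets of its measure; such sets exist for every measure. The boundary of $A$ consists of a smooth hypersurface $\Sigma$ and a closed set of codimension at least $8$ in the group. Let $\nu$ be the outer unit normal, $H=\dv\nu$ the mean curvature, $\mathrm{II}$ the second fundamental form, and $q=|\mathrm{II}|^2+\frac{n-2}2$. Write $\E$ for the average over $\Sigma$. Gradients of functions on $\Sigma$ are tangential.

\begin{proposition}[First and Second Variation]\label{P:gmt}
The function $H+g$ is constant on $\Sigma$. There are compactly supported cutoffs $0\le\chi_r\le1$ on $\Sigma$ with $\chi_r\to1$ and $\E|\nabla\chi_r|^2\to0$. Furthermore:
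\begin{enumerate}
\item[(a)] If $Y$ is $C^2$ and $A$ minimizes $\Per(A)+\int_Ag\,d\mu-Y(\mu(A))$ among sets of nearby measure, then
$$H+g=Y'(\mu(A)),\qquad\E q-\E\partial_\nu g\le-Y''(\mu(A))\Per(A).$$
\item[(b)] If $g=0$, then $Q(u):=\E(|\nabla u|^2-qu^2)\ge0$ for every bounded, locally Lipschitz $u$ with $\E u=0$ and $\nabla u\in L^2$. The least perimeter is a concave function of the measure, and $H$ is a supergradient of it at $\mu(A)$.
\end{enumerate}
\end{proposition}

See \cite{morgan,maggi} for regularity and \cite[Sections 2.2 and 3]{BR} for the remaining statements when $g=0$. For smooth $g$ the set is still an almost minimizer of perimeter with bounded mean curvature, which is what the regularity and cutoff arguments require. The potential adds $g$ to the first variation and $\partial_\nu g$ to the second.

In the rest of this section assume $\E q<\infty$. Then the cutoffs justify every integration by parts below, since the vector fields involved are in $L^2$ and their divergences are in $L^1$.

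Near $\Sigma$, let $V$ be the gradient of the signed distance, so that $V$ is the antisymmetric matrix representing $\nu$. Set $D_{ij}=\partial_iV_j$ and $\Gamma_{ij}=\sum_kD_{ki}D_{kj}$. Since $V$ is a gradient of length one,
\begin{equation}\label{eq:sym}
D_{ij}-D_{ji}=V_{[i,j]},\qquad\partial_\nu V=0,\qquad\sum_iD_{ii}=H,\qquad|D|^2=q.
\end{equation}
For the last identity, the symmetric part of $D$ is $\mathrm{II}$ and the antisymmetric part has squared norm $\frac{n-2}2$. The $\partial_i$ are Killing fields, so their tangential parts $d_i=\partial_i-V_i\partial_\nu$ satisfy
\begin{equation}\label{eq:ibp}
\E\,d_if=\E\,HV_if.
\end{equation}
For the same reason, $\Delta_\Sigma V=-qV$ when $H$ is constant. We also record
\begin{equation}\label{eq:lapU}
\Delta_\Sigma U=-mU-UV^2-HUV.
\end{equation}

\begin{lemma}\label{L:swap}
With $\Lambda=HD-\Gamma$, we have for all $i,j,k,l$
$$\E\,[D_{ik}D_{jl}-D_{jk}D_{il}]=\E\,V_k\big[-D_{[i,j],l}+V_i\Lambda_{jl}-V_j\Lambda_{il}\big].$$
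\end{lemma}

\begin{proof}
Apply $\partial_j$ to $\sum_kV_k\partial_kV_l=0$ and commute the derivatives. Since $\langle[V,X_j],X_k\rangle=D_{jk}-D_{kj}$, this gives $\partial_\nu D_{jl}=-\Gamma_{jl}$. Hence
$$d_iD_{jl}-d_jD_{il}=D_{[i,j],l}+V_i\Gamma_{jl}-V_j\Gamma_{il}.$$
Now apply \eqref{eq:ibp} to $d_i(V_kD_{jl})-d_j(V_kD_{il})$.
\end{proof}

Let $W$ be a principal $p\times p$ block of $V$, where $p=n$ or $p=n-1$, and restrict $a,b,c,d$ to this block. Put
$$D^\circ_{ab,cd}=\partial_{ab}W_{cd},\qquad C_{ac}=\sum_bD^\circ_{ab,bc},\qquad\dv W=\sum_{a<b}\partial_{ab}W_{ab}.$$
By \eqref{eq:sym}, $C-C^T=(p-2)W$. For a $p\times p$ matrix $K$, let $\cJ(K)$ be the array with slices $-(X_{ab}K+K^TX_{ab})$, that is,
$$\cJ(K)_{ab,cd}=\delta_{bc}K_{ad}+\delta_{ad}K_{bc}-\delta_{ac}K_{bd}-\delta_{bd}K_{ac}.$$
Its contraction, formed in the same way as $C$, is $(p-2)K+(\tr K)\Id$. Also $\langle D^\circ,\cJ(K)\rangle=C:K$. Define $K$ by $(p-2)K+(\tr K)\Id=C$, and put $N=D^\circ-\cJ(K)$. Then $N$ has zero contraction, and
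\begin{equation}\label{eq:dec}
\begin{gathered}
|D^\circ|^2=(p-2)|K|_F^2+(\tr K)^2+|N|^2,\\
K-K^T=W,\qquad\tr K=-\frac{\dv W}{p-1}.
\end{gathered}
\end{equation}
The next identity is our main tool.

\begin{lemma}\label{L:mats}
There is a quadratic form $\Theta$ with $|\Theta(N)|\le4|N|^2$ such that
$$\E\big[(p-4)|K|_F^2+3(\tr K)^2\big]=(p-3)\,\E|W|^2+\frac{\E[\Theta(N)+R]}{p-2},$$
where, with $\mathcal T(Z)=\sum W_{ad}W_{bc}Z_{ab,dc}$ and with $i$ running over all pairs,
$$R=\tfrac12H^2\tr W^4-\tfrac32H\,\mathcal T(D^\circ)-\sum_i\big|[\partial_iW,W]\big|^2-\tfrac12\sum(d_{ab}H)(W^3)_{ba}.$$
\end{lemma}

\begin{proof}
Let $\Theta(Z)=\sum Z_{ad,bc}Z_{ab,dc}$. Sum Lemma~\ref{L:swap} with $(i,j,k,l)=(ab,ad,bc,dc)$. Because $\sum_a[X_{ab},X_{ad}]=-(p-2)X_{bd}$ and $W:C=(p-2)|W|^2$, we get
$$\E\big[|C|_F^2-\Theta(D^\circ)\big]=\E\Big[(p-2)^2|W|^2+H\,W^2\!:\!C-H\mathcal T(D^\circ)-\sum_i\big|[\partial_iW,W]\big|^2\Big].$$
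The last sum collects the terms containing $\Gamma$, by the identity $\tr(Z^2W^2-ZWZW)=|[Z,W]|^2$ for antisymmetric $Z$. Next, $\sum d_{ab}(W^3)_{ba}=2\,W^2\!:\!C+\mathcal T(D^\circ)$. Multiplying this by $H$ and using \eqref{eq:ibp} turns the right side above into $\E[(p-2)^2|W|^2+R]$.

The bilinear form of $\Theta$ pairs $\cJ(K)$ and an array with contraction $C'$ to $C':(K+K^T)$. Therefore $\Theta(D^\circ)=C:(K+K^T)+\Theta(N)$. Since $\tr K^2=|K|_F^2-|W|^2$,
$$|C|_F^2-\Theta(D^\circ)=(p-2)\big[(p-4)|K|_F^2+|W|^2+3(\tr K)^2\big]-\Theta(N).\qedhere$$
\end{proof}

For $p=n$, Lemma~\ref{L:mats} and \eqref{eq:dec} give
\begin{equation}\label{eq:full}
\E q\ge n-3+2\,\E|K|_F^2-\frac{2\,\E H^2}{m^2}+\frac{\E R}{n-2}.
\end{equation}
We write $\lesssim$ for inequality up to a constant independent of $n$. If $|\nabla H|\lesssim1$, then $|R|\lesssim1+H^2+q$, and so
\begin{equation}\label{eq:crude}
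\E q\ge m-O(1+\sup H^2/n).
\end{equation}

\section{Proof of Theorem~\ref{T:main}}

We consider sequences of sets $A=A_n\subseteq SO(n)$ with $n\to\infty$, and pass to subsequences when convenient. Matrices $M=M_n$ with $|M|_F=1$ are called a \emph{direction} of $A$ if
$$-m\int_A\ell_M\,d\mu\ge(1-o(1))\Per(A).$$
By the divergence theorem, this means $\E\partial_\nu\ell_M\ge1-o(1)$. Put $\tau(M)=|M^TM|_F^2$. We have $\tau(M)\le1$, and $\tau(M)\to1$ exactly when the distance from $M$ to the matrices of rank one tends to zero. We first deduce the theorem from four lemmas, and then prove them.

\begin{lemma}\label{L:first}
If $\mu(A)\to v\in(0,1)$, then $\liminf\Per(A)/\sqrt n\ge\gamma(v)$. If $\Per(A)/\sqrt n\to\gamma(v)$, then $A$ has a direction.
\end{lemma}

\begin{lemma}\label{L:curv}
Let $A$ be as in Proposition~\ref{P:gmt}, with $g=\ell_{M'}$ and $|M'|_F\lesssim1$. Suppose that $A$ has a direction $M$, that $\Per(A)\gtrsim\sqrt n$, that $(H+g)^2/n\to x^2<\infty$, and that $\E q\le n+o(n)$. Then $\E|V-\nabla\ell_M|^2\to0$, $\E\partial_\nu g=M:M'+o(1)$, and
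$$\E q\ge m+(x^2-1)\tau(M)-o(1).$$
\end{lemma}

\begin{lemma}\label{L:second}
If $\mu(A)\to\Phi(x)\in(0,1)$ and $A$ has a direction $M_0$, then
$$\Per(A)\ge\sqrt m\,\gamma(\mu(A))\Big(1+\frac{(x^2-1)\tau(M_0)-o(1)}{4m}\Big).$$
\end{lemma}

\begin{lemma}\label{L:gap}
Let $A$ be minimizers with $\E q<\infty$ and $H^2/n\to x^2<1$. If the largest eigenvalue of $\E V^TV$ tends to $1$, then $A$ is a lifted cap for all large $n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Minimizers exist, and lifted caps of equal measure have equal perimeter. So if (i) fails, there is a sequence of minimizers $A$ that are not lifted caps, with $\mu(A)\to\Phi(x)$ and $|x|<1$.

By \eqref{eq:cap} and Lemma~\ref{L:first}, the least perimeter divided by $\sqrt n$ converges to $\gamma$, and $A$ has a direction $M$. Concavity gives $H/\sqrt n\to\gamma'(\Phi(x))=-x$. For a unit vector $e$, \eqref{eq:lapU} shows that $|\E Ue|\lesssim n^{-1/2}$. Applying Proposition~\ref{P:gmt}(b) to the coordinates of $Ue-\E Ue$ gives $(1-|\E Ue|)^2\,\E q\le m$. Thus Lemma~\ref{L:curv} applies with $g=0$.

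Comparing Lemma~\ref{L:second} with \eqref{eq:cap} yields $(1-x^2)(1-\tau(M))\le o(1)$. Hence $|M-\mathbf z\mathbf y^T|_F\to0$ for some unit vectors $\mathbf y,\mathbf z$. The gradient of $\ell_{\mathbf z\mathbf y^T}$ has zero block on $\mathbf y^\perp$, while the corresponding block of $V$ has squared length $1-|V\mathbf y|^2$. Lemma~\ref{L:curv} therefore gives $\E|V\mathbf y|^2\to1$, and Lemma~\ref{L:gap} gives a contradiction.

For (ii), let $A=\operatorname{Cap}(e,e,\theta)$ have measure $\Phi(x)$ with $|x|>1$. Then $H=(n-2)\cot\theta=O(\sqrt n)$, and $q=(n-2)/\sin^2\theta=m+x^2-1+o(1)$. Let $U'$ be the block of $U$ on $e^\perp$. It has mean zero on $\Sigma$ by symmetry, and $|U'|_F^2\ge m-1$. Since $V$ has rank two, \eqref{eq:lapU} gives, summing over entries,
$$Q(U')=(m-q)\,\E|U'|_F^2+O(1+|H|).$$
This is negative for large $n$, so $A$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:main}]
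By concavity, the minimum of $\Per(A)/\mu(A)$ is attained at measure $1/2$, and its value is that of a hemisphere. By the coarea formula, $\frac{d}{dt}\mu(A_t)\ge\Per(A_t)$ for almost every $t$. Integrating this with Theorem~\ref{T:main} gives $\mu(A_t)\ge v_{\theta+t}$. Finally, if $U$ and $\tilde U$ are at distance less than $t$, then $UE'\subseteq\tilde UE'_t$, which gives \eqref{eq:inter}.
\end{proof}

\subsection*{Proof of Lemma~\ref{L:first}}
Norms in this proof are taken with respect to $\mu$. Let $P_t=e^{t\Delta/n}$, $f_t=P_t1_A$, and $[g]=|\nabla g|/\sqrt n$. The Ricci curvature is at least $n/3$, so the standard estimates \cite{BL,BGL} give
$$[P_sg]\le e^{-s/3}P_s[g],\qquad[P_sg]\lesssim\|g\|_\infty/\sqrt s,\qquad\|g-P_sg\|_1\lesssim\sqrt s\,\|[g]\|_1.$$
We improve the first of these. For fixed $r,s>0$ and $g=f_r$, we claim that
\begin{equation}\label{eq:comm}
[P_sg]\le e^{-s}P_s[g]+o(1),\qquad\text{with the error measured in }L^1.
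\end{equation}

For $\mathbb R^n$-valued functions define $(\cG\xi)_a=\sum_b\partial_{ab}\xi_b$, and let $\cG$ act on matrices column by column. This operator is symmetric and commutes with $\Delta$. Two integrations by parts and \eqref{eq:bracket} give
\begin{equation}\label{eq:G}
\int\big(\langle\cG\zeta,\cG\xi\rangle-(n-2)\langle\zeta,\cG\xi\rangle\big)\,d\mu=\int\sum\partial_{ad}\zeta_b\,\partial_{ab}\xi_d\,d\mu.
\end{equation}
The right side is at most $2\|\nabla\zeta\|_2\|\nabla\xi\|_2$ in absolute value. Applying this on each eigenspace of $\Delta$ shows that $\|\cG^2\xi-(n-2)\cG\xi\|_2\le2\|\Delta\xi\|_2$.

Let $G=\nabla g$ and $C_g=\cG G$, so that $G:C_g=(n-2)|\nabla g|^2$. Since $\|(-\Delta)^{j/2}g\|_2\lesssim n^{j/2}$ for $j\le3$, we obtain
$$\|C_g\|_2\lesssim n^{3/2},\qquad\|\nabla C_g\|_2\lesssim n^2,\qquad\|\cG C_g-(n-2)C_g\|_2\lesssim n^{3/2}.$$
Put $\cD g=n^{-3/2}UC_g$. From $\Delta(UC_g)=U(\Delta C_g+2\cG C_g-mC_g)$ we get $\|\Delta\cD g-\cD\Delta g-n\cD g\|_2\lesssim1$, and the same bound holds for every $P_tg$. Differentiating $e^tP_{s-t}\cD P_tg$ in $t$ then shows that
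\begin{equation}\label{eq:Dcomm}
\|\cD P_sg-e^{-s}P_s\cD g\|_2\lesssim1/n.
\end{equation}

Now let $u=|\cD g|_F^2-(1-\frac2n)^2[g]^2$. The bounds above give $\|[u]\|_1\lesssim1$. Take $\alpha=n^{-1/2}$ and $\phi=P_\alpha\operatorname{sign}u$, and use \eqref{eq:G} with $\zeta=\phi G$ and $\xi=G$. Since $\cG(\phi G)=\phi C_g+(\nabla\phi)G$ and $|\nabla\phi|\lesssim\sqrt{n/\alpha}$, we find $|\int\phi u\,d\mu|\lesssim(n\alpha)^{-1/2}$. Hence
$$\|u\|_1\le\Big|\int\phi u\,d\mu\Big|+\|u-P_\alpha u\|_1\lesssim n^{-1/4}.$$
So $|\cD g|_F-[g]\to0$ in $L^1$, and likewise for $P_sg$. With \eqref{eq:Dcomm}, this proves \eqref{eq:comm}.

We now follow \cite{BL}. Differentiating $P_s\gamma(f_{t-s})$ in $s$, and using $\gamma\gamma''=-1$ and Cauchy--Schwarz, gives
$$\gamma(\mu(A))=\int_0^\infty\!\!\int\frac{[f_t]^2}{\gamma(f_t)}\,d\mu\,dt,\qquad\gamma(f_t)^2\ge2\int_0^t(P_s[f_{t-s}])^2\,ds.$$
The inequality implies $\gamma(f_t)\ge\sqrt{2t}\,[f_t]$. By \eqref{eq:comm}, it also implies $\gamma(f_t)\ge\sqrt{e^{2t}-1}\,[f_t]-o(1)$, with error in $L^1$.

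We may assume that $\Per(A)/\sqrt n\to\rho<\infty$ and that the decreasing functions $t\mapsto\|[f_t]\|_1$ converge pointwise to a function $a(t)$. These functions are bounded by $e^{-t/3}\Per(A)/\sqrt n$. By \eqref{eq:comm}, $e^ta(t)$ is nonincreasing, and hence at most $\rho$. Dominated convergence gives
$$\gamma(v)\le\int_0^\infty\frac{a(t)\,dt}{\sqrt{e^{2t}-1}}\le\rho\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{e^{2t}-1}}=\rho.$$
If $\rho=\gamma(v)$, it follows that $a(t)=\rho e^{-t}$ for all $t>0$. Let $b=\int_AU\,d\mu$. For $t\ge1$, the spectral expansion of $\|[f_t]\|_2^2$ gives $a(t)^2\le e^{-2t}\liminf n|b|_F^2+2e^{-3t}$. Letting $t\to\infty$ yields $\liminf\sqrt n\,|b|_F\ge\rho$, so $-b/|b|_F$ is a direction.\qed

\subsection*{Proof of Lemma~\ref{L:curv}}
We use \eqref{eq:dec} with $p=n$. Note that $|H|\lesssim\sqrt n$ and $|\nabla H|\lesssim1$. Since $\sum_a\partial_{ab}(K_M)_{ac}=-m(K_M)_{bc}$, formula \eqref{eq:ibp} gives
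$$\E\,C:K_M=m\,\E\partial_\nu\ell_M+O(\sqrt n).$$
As $|\ell_M\tr K|\lesssim1$, we get $\E\,K:K_M\ge1-o(1)$. On the other hand, $|K_M|_F=1$ and $(n-2)\E|K|_F^2+\E|N|^2\le n+o(n)$. Therefore
\begin{equation}\label{eq:close}
\E|K-K_M|_F^2\to0,\qquad\E|D-\cJ(K_M)|^2=o(n).
\end{equation}
In particular $\E|V-\nabla\ell_M|^2\to0$, and $\partial_\nu\ell_M\to1$ in $L^2(\Sigma)$.

Suppose that $\phi\ge0$ is bounded and Lipschitz on $SO(n)$, uniformly in $n$, and tends to zero in $L^2(\mu)$. Then
$$\Per(A)\,\E[\phi\,\partial_\nu\ell_M]=\int_A\big(\langle\nabla\phi,\nabla\ell_M\rangle-m\phi\,\ell_M\big)\,d\mu=o(\sqrt n),$$
and so $\E\phi\to0$. This applies to $|g|/\sqrt n$, and to $|K_M^2|_F$, whose square has Haar mean $1/n$. It also applies to $|\tr K_MK_{M'}|$, because this trace has Haar mean $O(1/n)$ and, by the spectral gap, variance $O(1/n)$. The identity $\langle\nabla\ell_M,\nabla\ell_{M'}\rangle=M:M'-\tr K_MK_{M'}$ now gives the claim about $\E\partial_\nu g$.

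It remains to evaluate $\E R$. In probability on $\Sigma$ we have $H^2/n\to x^2$, $|K_M^2|_F\to0$ and $|V-K_M+K_M^T|\to0$. Consequently
$$\E\,H^2\tr V^4=2nx^2\tau(M)+o(n),\qquad\E|K_MV|_F^2=\tau(M)+o(1).$$
By \eqref{eq:close}, replacing $D$ with $\cJ(K_M)$ changes $\E R$ by $o(n)$. We have $\mathcal T(\cJ(K_M))=2\,V^2\!:\!K_M=O(1)$. The commutators of the slices of $\cJ(K_M)$ with $V$ form the array $\cJ(K_MV)$, apart from the terms $K_M^TX_iV$ and $VX_iK_M$, whose squared norms sum to $O(1)$. Thus the commutator sum in $R$ has mean $n\tau(M)+o(n)$. Altogether $\E R=n(x^2-1)\tau(M)+o(n)$, and \eqref{eq:full} completes the proof.\qed

\subsection*{Proof of Lemma~\ref{L:second}}
Fix $\beta>0$. For $v=\Phi(y)$ define
$$h(y)=\frac{(y^2-1)\tau(M_0)}4-\beta-\frac{y^4+4}\beta,\qquad Y(v)=\sqrt m\,\gamma(v)\Big(1+\frac{h(y)}m\Big).$$
With $h_1=h+yh'-h''$, differentiation gives
\begin{gather*}
Y'=\sqrt m\Big(-y+\frac{h'-yh}m\Big),\qquad-YY''=m\Big(1+\frac hm\Big)\Big(1+\frac{h_1}m\Big),\\
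h+h_1=(y^2-1)\tau(M_0)-2\beta-\frac{6(y^2-1)^2+2}\beta.
\end{gather*}
For a set $A'$, let $c$ be the average of $\partial_\nu\ell_{M_0}$ over its boundary, so that $|c|\le\sqrt2$. Put
$$J(A')=\Per(A')+\beta\int_{A'}\ell_{M_0}\,d\mu=\Per(A')\Big(1-\frac{\beta c}m\Big).$$
We claim that for large $n$ we have $J(A')\ge Y(\mu(A'))$ whenever $0<\mu(A')<1$. The lemma follows by taking $A'=A$, for which $c\ge1-o(1)$, and then letting $\beta\to\infty$.

Suppose that the claim fails along a subsequence. The set $\{Y\ge0\}$ is compact in $(0,1)$, and $J$ is bounded away from zero at those measures. Hence $J(A')/Y(\mu(A'))$ attains a minimum $\lambda\in(0,1)$ among sets with $Y(\mu(A'))>0$. Let $A'$ attain it, with $\mu(A')=\Phi(y)$; then $y^4\lesssim n$. Apply Proposition~\ref{P:gmt}(a) with $\lambda Y$. Since $\E q-\beta c>0$ and $\lambda<1$, we obtain $H+\beta\ell_{M_0}=\lambda Y'$ and
\begin{equation}\label{eq:touch}
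(\E q-\beta c)\Big(1-\frac{\beta c}m\Big)\le m\Big(1+\frac hm\Big)\Big(1+\frac{h_1}m\Big).
\end{equation}

If $|y|\to\infty$, then $|H|\lesssim\sqrt n\,|y|$, so the left side is at least $m-O(y^2)$ by \eqref{eq:crude}. The right side is positive, and therefore eventually at most $m-y^4/\beta$. This is impossible.

We may therefore assume that $y$ converges. Then $\E q\le m+O(1)$ by \eqref{eq:touch}. Lemma~\ref{L:first} shows that $\lambda\to1$ and that $A'$ has a direction $M$. Inserting Lemma~\ref{L:curv} into \eqref{eq:touch} gives
$$(y^2-1)\tau(M)-2\beta\,M:M_0\le h+h_1+o(1).$$
Let $r=|M-M_0|_F$. Then $2-2\,M:M_0=r^2$ and $|\tau(M)-\tau(M_0)|\le4r$, so
$$\beta r^2-4|y^2-1|\,r+\frac{6(y^2-1)^2+2}\beta\le o(1).$$
The left side is at least $2/\beta$, a contradiction.\qed

\subsection*{Proof of Lemma~\ref{L:gap}}
Number the coordinates $0,\dots,m$. After a right translation, $e_0$ is a top eigenvector of $\E V^TV$. Let $a,b,c$ run over $1,\dots,m$, and write $\partial_a=\partial_{a0}$. Let $W$ be the $m\times m$ block of $V$, with $D^\circ,C,K,N$ as in \eqref{eq:dec} for $p=m$. Put
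$$w=Ve_0,\qquad F=|W|,\qquad\epsilon=\E F^2,\qquad\xi=Ww.$$
Then $|w|^2+F^2=1$, and $\epsilon\to0$ by hypothesis. Since $V^TVe_0=|w|^2e_0-\xi$, the choice of $e_0$ gives $\E\xi=0$.

It suffices to prove that $\epsilon=0$ for large $n$. In that case $\partial_{ab}1_A=0$ for all $a,b$, so $A$ is the preimage of a subset of the sphere under $U\mapsto Ue_0$. That subset is a cap by Proposition~\ref{P:sphere}.

Let $\kappa=H/(m-1)$, so that $|\kappa|\lesssim n^{-1/2}$ and $x_n^2:=\kappa H\to x^2$. Define
\begin{gather*}
B_{ab}=\partial_aw_b,\qquad\Pi=\Id_m-ww^T,\qquad S=B-\kappa\Pi,\\
T_{a,bc}=\partial_aW_{bc},\qquad\mathbf t_c=\sum_aT_{a,ac}.
\end{gather*}
Note that $|\mathbf t|^2\le(m-1)|T|^2$. From \eqref{eq:sym} and then \eqref{eq:ibp},
\begin{equation}\label{eq:rel}
\begin{gathered}
B-B^T=-W,\qquad\partial_{ab}w_c=T_{c,ab}-(X_{ab}w)_c,\\
\E\langle\mathbf t,w\rangle=\epsilon,\qquad\E\tr B=H(1-\epsilon),\qquad\E\dv W=H\epsilon.
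\end{gathered}
\end{equation}
We measure every error against
$$\cE=\epsilon+\E\big(|S|_F^2+|T|^2+|K|_F^2+|N|^2\big),$$
which vanishes for a lifted cap. The argument rests on four estimates, proved below:
\begin{gather}
\E\big(|S|_F^2+2|T|^2+|D^\circ|^2\big)\le(m+2+x_n^2)\epsilon+o(\cE),\label{eq:A}\\
\E|D^\circ|^2=(m-1)\epsilon+\E|N|^2+o(\cE),\qquad\E|K|_F^2=\epsilon+o(\cE),\label{eq:B}\\
\E|T|^2\ge\epsilon-o(\cE),\label{eq:C}\\
\E|S|_F^2\ge2\epsilon-o(\cE).\label{eq:D}
\end{gather}
The first two give $\E(|S|_F^2+2|T|^2+|N|^2)\le(3+x_n^2)\epsilon+o(\cE)$, and hence $\cE\lesssim\epsilon$. The last two then give $4\epsilon\le(3+x^2+o(1))\epsilon$. Since $x^2<1$, this forces $\epsilon=0$ for large $n$.

\smallskip
\emph{Preliminary bounds.} Write $|W\nabla w|^2=\sum_i|W\partial_iw|^2$. By \eqref{eq:dec}, \eqref{eq:rel} and the bound $\sum_{a<b}|WX_{ab}w|^2\le2F^2$,
\begin{equation}\label{eq:p1}
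\E|\nabla W|^2\lesssim n\cE,\qquad\E|W\nabla w|^2\lesssim\cE,\qquad|\nabla w|\lesssim\sqrt n+|S|_F+|T|.
\end{equation}
The array $\cJ(K)$ has operator norm $\lesssim|K|_F$, so $|\nabla F|\lesssim|T|+|K|_F+|N|$. Proposition~\ref{P:gmt}(b) then gives $\E\,q(F-\E F)^2\lesssim\cE$. We have $F^2\le2\epsilon+2(F-\E F)^2$ and $nF^2+|\nabla W|^2\lesssim q$. Therefore
\begin{equation}\label{eq:p2}
\E\,F^2\big(nF^2+|\nabla W|^2\big)\lesssim\epsilon n\cE+\cE=o(n\cE).
\end{equation}

\smallskip
\emph{Proof of \eqref{eq:A}.} Splitting $q=|D|^2$ into blocks and using \eqref{eq:rel},
\begin{equation}\label{eq:q}
q=|B|_F^2+2|T|^2-2\langle\mathbf t,w\rangle+(m-1)|w|^2+|D^\circ|^2.
\end{equation}
Here $|B|_F^2=|S|_F^2+2\kappa(\tr B-w^TBw)-\kappa^2(m-1+F^4)$. Differentiating $|w|^2+F^2=1$ shows that $|w^TBw|\le F|T|$. Thus
\begin{equation}\label{eq:Eq}
\E q=(m-1)(1-\epsilon)+x_n^2(1-2\epsilon)-2\epsilon+\E\big(|S|_F^2+2|T|^2+|D^\circ|^2\big)+o(\cE).
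\end{equation}
With $q_0=m-1+x_n^2$, formula \eqref{eq:q} also gives $\E|q-q_0|\lesssim n\cE+\sqrt{n\cE}$.

We test stability with the coordinates of $\Psi=Ue_0+\kappa Uw$. We have $d_iU=U(X_i-V_iV)$, and $Q(w)=0$ because $\Delta_\Sigma w=-qw$. Writing $Q$ also for the associated bilinear form, we obtain
\begin{gather*}
Q(Ue_0)=m-1+\epsilon-\E q,\qquad Q(Ue_0,Uw)=\E\tr B=H(1-\epsilon),\\
Q(Uw)=\E\big[m|w|^2-|Vw|^2+2\langle\mathbf t,w\rangle-2(m-1)|w|^2\big]=-(m-1)(1-\epsilon)+O(\epsilon).
\end{gather*}
Hence
$$Q(\Psi)=m-1+\epsilon+x_n^2(1-\epsilon)-\E q+o(\cE).$$
By \eqref{eq:lapU}, $(m-1)\E\Psi=-\E[F^2Ue_0+U\xi]$, so $|\E\Psi|\lesssim\sqrt\epsilon/n$. Consequently
$$0\le Q(\Psi-\E\Psi)\le Q(\Psi)+2q_0|\E\Psi|^2+O\big(|\E\Psi|\,\E|q-q_0|\big)=Q(\Psi)+o(\cE).$$
Together with \eqref{eq:Eq}, this is \eqref{eq:A}.

\smallskip
\emph{Proof of \eqref{eq:B}.} Sum Lemma~\ref{L:swap} with $k=i$ and $l=j$ over pairs in the block. The bracket term equals $\frac12\sum V_{[i,j]}^2=|D^\circ|^2-\sum D_{ij}D_{ji}$, so
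$$\E(\dv W)^2=\E|D^\circ|^2+\E\Big[F^2\big(H\dv W-|\nabla W|^2\big)-\sum W_iW_j\Lambda_{ij}\Big].$$
By \eqref{eq:p1}, \eqref{eq:p2} and Cauchy--Schwarz,
\begin{equation}\label{eq:div}
\E(\dv W)^2=\E|D^\circ|^2+o(n\cE).
\end{equation}
In particular, $\E(\tr K)^2\lesssim\cE/n$. The same two bounds give $\E|R|=o(n\cE)$. Lemma~\ref{L:mats} now reads $(m-4)\E|K|_F^2=(m-3)\epsilon+o(\cE)$, and \eqref{eq:B} follows from \eqref{eq:dec}.

\smallskip
\emph{Proof of \eqref{eq:C}.} We first show that $\xi$ is negligible. Testing $\Delta_\Sigma W=-qW$ against $\xi w^T$ gives
$$Q(\xi)=\E\sum_i\langle W\partial_iw,\partial_i\xi\rangle-\E\sum_i\langle\xi,(\partial_iW)\partial_iw\rangle.$$
By \eqref{eq:p1}, $\E|\nabla\xi|^2\lesssim n\cE$, so the first term is $O(\sqrt n\,\cE)$. In the second term, substitute \eqref{eq:rel} and $B=S+\kappa\Pi$. Since $|\xi|\le F\le1$, this leaves
$$Q(\xi)=\E\sum_{a<b}\langle\xi,(\partial_{ab}W)X_{ab}w\rangle+O(\sqrt n\,\cE).$$
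Now move $\partial_{ab}$ off $W$ using \eqref{eq:ibp}. The term containing $H$ vanishes because $\langle\xi,W\xi\rangle=0$. The term containing $\partial_{ab}\xi$ is $O(\E F|\nabla\xi|)=O(\sqrt n\,\cE)$. In the remaining term we use $\sum_{a<b}X_{ab}\partial_{ab}w=(m-1)w-\mathbf t$. The result is
$$Q(\xi)=-(m-1)\E|\xi|^2+O(\sqrt n\,\cE).$$
As $\E\xi=0$, we have $Q(\xi)\ge0$, and therefore $\E|\xi|^2=o(\cE)$.

Next, sum Lemma~\ref{L:swap} with $(i,j,k,l)=(a0,b0,ac,bc)$. The left side is $\E|\mathbf t|^2+O(\cE)$, and the bracket term is $\E\,W:C=(m-2)\epsilon$. The terms containing $\Lambda$ are at most a constant times
$$\E\Big[|\xi|\big(\sqrt n\,|\mathbf t|+|\nabla w||\nabla W|\big)+\sqrt n\,F|T|+|W\nabla w||\nabla W|\Big],$$
which is $o(n\cE)$ by \eqref{eq:p1}. So $\E|\mathbf t|^2=(m-2)\epsilon+o(n\cE)$, and \eqref{eq:C} follows.

\smallskip
\emph{Proof of \eqref{eq:D}.} Sum Lemma~\ref{L:swap} with $(i,j,k,l)=(ab,a0,bc,c0)$. By \eqref{eq:rel}, the left side is
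$$\E\big[C:B-\langle\mathbf t,w\rangle+O(|T|^2)\big]=\E\,C:B+O(\cE).$$
The bracket term is $(m-1)\E\,W:B=-(m-1)\epsilon$. Antisymmetry of $W$ and \eqref{eq:rel} give $\sum w_aW_{bc}\partial_{ab}w_c=O(F|T|)$. The terms containing $\Lambda$ are therefore at most a constant times
$$\E\Big[\sqrt n\,F^2(|\kappa|+|S|_F)+|W\nabla w|^2+\sqrt n\,F|T|+|W\nabla w||\nabla W|\Big]\lesssim\sqrt n\,\cE.$$
Thus $\E\,C:B=-(m-1)\epsilon+O(\sqrt n\,\cE)$.

To pass from $B$ to $S$, note that $\E\tr C=-2H\epsilon$, and that \eqref{eq:ibp} and \eqref{eq:rel} give
$$\E\,w^TCw=\E\big[-H|\xi|^2-\langle\mathbf t,\xi\rangle+O(F|T|)\big]=O(\sqrt n\,\cE).$$
So $\kappa\,\E\,C:\Pi=O(\cE)$. Moreover $\tr S=-\dv W-\kappa F^2$. By \eqref{eq:div} and \eqref{eq:B}, this gives $\E(\tr S)^2=m\epsilon+o(n\cE)$ and $\E|\tr S\,\tr K|\lesssim\cE$. Since $C=(m-2)K+(\tr K)\Id$, we conclude that $\E\,K:S=-\epsilon+o(\cE)$.

Finally, expanding $|S+K-\frac{\tr S}m\Id|_F^2\ge0$ gives
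$$|S|_F^2\ge\frac{(\tr S)^2}m-2\,K:S-|K|_F^2+\frac{2\tr S\,\tr K}m.$$
The mean of the right side is $\epsilon+2\epsilon-\epsilon+o(\cE)$. This proves \eqref{eq:D}, and with it the lemma.\qed

\end{document}
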